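\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage{enumitem}
\setlist{noitemsep,topsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathscr{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\mathbb{E}^{(\beta)}}
\newcommand{\pib}{\pi^{(\beta)}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\grid}{\mathcal{P}}
\newcommand{\TE}{\mathrm{TE}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Lc}{\Lambda_\circ}

\title{The limits of exploration in non-reversible simulated tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
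\maketitle

\begin{abstract}
Non-reversible simulated tempering (NRST) alternates a lifted Metropolis move
between temperatures with an exploration step at fixed temperature. Its tuning
theory supposes that exploration redraws the energy perfectly. The tour
effectiveness then tends to $1/(1+2\Lambda)$ on fine grids, where $\Lambda$ is
the tempering barrier. We ask how well NRST can do when the exploration kernels
are unrestricted. If the energy has a continuous distribution, perfect
exploration is never optimal: reversible kernels that remember how typical the
current energy is achieve a strictly larger limit. We prove that on fine grids no
invariant kernels, reversible or not, gain more than a factor
$(1+o(1))\log\Lambda$, and we find the exact asymptotic gain for regular models.
For product targets with thermodynamic length $L$, the least cost over all grids,
level weights and exploration kernels is asymptotic to
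$\sqrt{\pi e/2}\,L^2/\log L$, and it is attained at acceptance rate $0.317$. The
optimum under perfect exploration is $2.12\,L^2$, at acceptance rate $0.387$.
Reversible tempering at a fixed acceptance rate admits no such gain.
\end{abstract}

\section{Introduction}\label{sec:intro}

Simulated tempering (ST) samples from a difficult target by moving a single
Markov chain along a path of distributions that begins at a tractable reference
\citep{marinari1992,geyer1995}. The chain regenerates at the reference, so its
tours can be run on separate processors. \citet{biron2023} built an automatic
method on this property. Their non-reversible sampler (NRST) is tuned through the
\emph{tour effectiveness} (TE), which determines how many tours suffice for a
given accuracy. They show that TE converges to $\TE^\infty=1/(1+2\Lambda)$ as the
grid is refined, where the \emph{tempering barrier} $\Lambda$ depends only on the
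path.

This formula assumes that each exploration step produces an independent draw of
the energy. So does the optimal scaling analysis of \citet{roberts2025}, who
conclude that non-reversibility improves tempering by $42\%$. It is tempting to
regard the assumption as the best case, which practical kernels approach from
below. We ask whether this is so: \emph{what is the largest tour effectiveness,
and the smallest cost, that any exploration kernels can give to NRST?} The kernels
cannot change the average rejection rates, which are fixed by stationarity. They
can, however, change which tours suffer the rejections.

We answer the question through the following results.
\begin{enumerate}
\item A non-asymptotic upper bound on TE that holds for every grid, every choice
of level weights and all invariant exploration kernels
(Theorem~\ref{thm:main}). On fine grids it gives
$\TE\le(1+o(1))\,\TE^\infty\log\Lambda$, uniformly over models with square
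integrable energy (Theorem~\ref{thm:ceiling}).
\item A family of reversible \emph{switching kernels} that exceed $\TE^\infty$ in
every such model whose energy has no atoms (Theorem~\ref{thm:never}).
\item The exact asymptotics of the best TE in regular models
(Theorem~\ref{thm:sharp}). The relevant quantity is the density of the energy at
its mean, whereas $\Lambda$ involves its mean absolute deviation. In high
dimensions the gain is a factor $(2/\pi)\log\Lambda$.
\item The minimal cost for product targets, with its constant and the optimal
acceptance rate (Theorem~\ref{thm:cost}). Reversible ST cannot gain the logarithm
at any fixed acceptance rate (Proposition~\ref{prop:rev}).
\end{enumerate}
The upper bounds require no mixing, reversibility or spectral assumption on the
kernels. They rest on the randomness of the accept--reject decisions, which
exploration cannot undo. We close with examples, including one in which ordinary
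over-relaxation attains the optimum. All proofs are in Appendix~\ref{app:proofs}.

\section{Background}\label{sec:background}

\subsection{Non-reversible simulated tempering}

Let $\pi_0$ be a positive probability density on a Polish space $\X$, and let
$V:\X\to\R$ be the \emph{energy}, with $\int\pi_0e^{-V}<\infty$. We use the same
symbol for a measure and its density. The path from the reference $\pi_0$ to the
target $\pi^{(1)}$ is
\[
\pib(x):=\pi_0(x)e^{-\beta V(x)}/\mathcal{Z}(\beta),\qquad \beta\in[0,1],
\]
and $\Eb$ denotes expectation under $\pib$. Fix a grid
$\grid=\{0=\beta_0<\dots<\beta_N=1\}$ and positive level probabilities
$p_0,\dots,p_N$, and write $\pi_i:=\pi^{(\beta_i)}$. \emph{Edge} $j$ joins levels
$j-1$ and $j$. It has width $\Delta\beta_j$ and midpoint $\bar\beta_j$, and
$\|\grid\|:=\max_j\Delta\beta_j$.

The state of NRST is $(x,i,\eps)$, with direction $\eps=\pm1$. A \emph{tempering
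step} replaces $i$ by $i+\eps$ with probability
\[
\alpha_{i,i+\eps}(x):=\min\left\{1,\frac{p_{i+\eps}\pi_{i+\eps}(x)}{p_i\pi_i(x)}\right\},
\]
understood as zero outside the grid, and otherwise reverses $\eps$. An
\emph{exploration step} then updates $x$ by a kernel that preserves the
distribution of the current level. At level $0$ this is an independent draw from
$\pi_0$.

A \emph{tour} starts from $x\sim\pi_0$ and $(i,\eps)=(0,+)$, and ends on reaching
$(0,-)$. We write $\E$ for expectation over a tour and $\tau$ for its number of
states. With $\mu_i:=(p_i/p_0)\pi_i$, Kac's formula reads
\begin{equation}\label{eq:kac}
\E\sum_{n=0}^{\tau-1}F(x_n,i_n,\eps_n)=\sum_{i,\eps}\mu_i\big(F(\cdot,i,\eps)\big),
\qquad F\ge0
\end{equation}
\citep[Thm.~6.4.2]{douc2018}. In particular $\E[\tau]=2/p_0$. The formula needs
only the invariance of $p_i\pi_i(x)/2$ and the accessibility of $(0,-)$. The
latter is automatic, since all acceptance probabilities inside the grid are
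positive.

\subsection{Tour effectiveness and the tempering barrier}

Let $v$ count the visits to $(N,+)$ in a tour, so that $\E[v]=p_N/p_0$. Following
\citet{biron2023}, define
\[
\TE:=\frac{\E[v]^2}{\E[v^2]},\qquad \Cost:=\frac{\E[\tau]}{\TE}.
\]
They count all visits to level $N$, which doubles $v$ and leaves TE unchanged.
They show that $4/\TE$ bounds the asymptotic variance per tour for test functions
bounded by one. Thus $\Cost$ is proportional to the number of steps spent to
guarantee a given accuracy.

We say that exploration is \emph{perfect} if the law of the new energy does not
depend on the current $x$. Let $\rho_j$ be the mean rejection probability on edge
$j$. Under perfect exploration and uniform $p_i$, \citet{biron2023} prove that
\begin{equation}\label{eq:ele}
\TE=\Big(1+2\sum_{j=1}^N\frac{\rho_j}{1-\rho_j}\Big)^{-1}
\ \xrightarrow{\ \|\grid\|\to0\ }\ \TE^\infty:=\frac1{1+2\Lambda},
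\end{equation}
the limit holding under regularity conditions. Here
\[
m(\beta):=\Eb[V],\qquad \lambda(\beta):=\tfrac12\Eb|V-m(\beta)|,\qquad
\Lambda:=\int_0^1\lambda(\beta)\dd\beta .
\]
We also write $\sigma(\beta)^2$ for the variance of $V$ under $\pib$.

\section{Methodology}\label{sec:method}

\subsection{Admissible explorers}

We call the exploration kernels \emph{admissible} if the kernel $K_{i,\eps}$ used
at $(i,\eps)$ is $\pi_i$-invariant and $K_{0,\eps}(x,\cdot)=\pi_0$. Such kernels
may be non-reversible or deterministic, and they may depend on the direction and
on the grid. They may also carry momenta or other auxiliary variables from step to
step: these can be included in $x$, and our upper bounds involve only the law of
$V$.

We call admissible explorers \emph{standard} if they do not depend on $\eps$ and
are reversible and irreducible. Standard explorers can be used in the algorithm of
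\citet{biron2023} as it stands. We prove upper bounds on TE for admissible
explorers and lower bounds with standard ones.

\subsection{Switching kernels}\label{sec:switch}

Take uniform $p_i$ in this subsection. A state with $\pi_{j-1}(x)\approx\pi_j(x)$
crosses edge $j$ easily in either direction. Our aim is to make a tour that finds
one edge easy find every edge easy. Consider labelings
$\ell_j:\X\to\{1,\dots,M\}$, one for each edge, such that
\begin{align}
\pi_{j-1}(\ell_j=k)&=\pi_j(\ell_j=k)=q_k>0, && 1\le j\le N,\label{eq:balance}\\
\pi_i(\ell_i=k,\ \ell_{i+1}=l)&=\pi_i(\ell_i=l,\ \ell_{i+1}=k), && 1\le i<N.\label{eq:symm}
\end{align}
Call $\{\ell_i=k,\ \ell_{i+1}=l\}$ the \emph{cell} $(k,l)$ of level $i$. For
$1\le i<N$, the \emph{switching kernel} $K_i$ sends a point of cell $(k,l)$ to a
draw from $\pi_i$ conditioned on cell $(l,k)$. It is reversible by
\eqref{eq:symm}. On null cells, and at levels $0$ and $N$, we draw from $\pi_i$.

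Until it reaches an end of the grid, the chain sees the same label on every edge
that it attempts. The mean rejection probability for label $k$ on edge $j$ is the
same in both directions, by \eqref{eq:balance}. We denote it and the associated
total by
\[
\rho_{j,k}:=\frac1{2q_k}\int_{\{\ell_j=k\}}|\pi_j-\pi_{j-1}|,\qquad
R_k:=\sum_{j=1}^N\frac{\rho_{j,k}}{1-\rho_{j,k}}.
\]
The rejection probability may vary between cells with the same label. Writing $j$
for the edge attempted from $(i,\eps)$, we measure this by
\[
D_k:=\sum_{i=1}^{N-1}\sum_{\eps=\pm1}\ \sum_{C\subset\{\ell_j=k\}}
\left|\int_C\big(1-\alpha_{i,i+\eps}-\rho_{j,k}\big)\dd\pi_i\right|,
\]
where $C$ runs over the cells of level $i$. For each $(i,\eps)$ the integrals sum
to zero. Hence $D_k=0$ if each of these sets $\{\ell_j=k\}$ is a single cell.

\begin{proposition}\label{prop:switch}
With switching kernels, let $P_k$ be the probability that a tour starts with
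$\ell_1=k$ and reaches level $N$, and let $P:=\sum_kP_k$. Then
\[
\TE=\frac{P}{2-P},\qquad \left|P_k-\frac{q_k}{1+R_k}\right|\le D_k .
\]
Standard explorers achieve values arbitrarily close to this TE.
\end{proposition}

With one label, Proposition~\ref{prop:switch} recovers the formula in
\eqref{eq:ele}. With several labels, the rejections are shared unequally among
tours, and the convexity of $R\mapsto1/(1+R)$ works in our favor.

\section{Theoretical analysis}\label{sec:analysis}

\subsection{A bound for arbitrary explorers}\label{sec:bound}

We return to arbitrary level probabilities. For each edge, define
\[
w_j:=\log\frac{\mu_j}{\mu_{j-1}},\qquad t_j:=\min\{\mu_{j-1},\mu_j\},\qquad
r_j:=1-e^{-|w_j|}.
\]
The measure $t_j$ gives the expected number of crossings per tour in each
direction. At a given $x$, one of the two moves across the edge is always
accepted, and the other is rejected with probability $r_j(x)$.

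\begin{theorem}\label{thm:main}
Let $\omega_1,\dots,\omega_N$ be positive weights summing to one, and let
$B_1,\dots,B_N\subset\X$ be measurable. For all admissible explorers,
\[
\sqrt{\TE}\le\sqrt{H_1}+\sqrt{2H_2},\qquad
H_1:=\sum_{j=1}^N\omega_j^2\int_{\X\setminus B_j}\frac{\mathrm{d}t_j}{r_j},\quad
H_2:=\sum_{j=1}^N\omega_j\,t_j(B_j).
\]
\end{theorem}

Theorem~\ref{thm:main} has an electrical reading. The edges are in series, and
within an edge the states $x$ are in parallel, with conductances $t_j/r_j$. If
$w_j$ has a continuous positive density at zero, the total conductance of the edge
diverges logarithmically. The sets $B_j$ remove this divergence at a price that
depends only on their mass. This is the source of every logarithm below.

\subsection{Limit of fine grids}\label{sec:fine}

For comparison with $\TE^\infty$, take uniform $p_i$ and define
\[
\overline{\TE}:=\limsup_{\|\grid\|\to0}\ \sup_{\text{admissible}}\TE,\qquad
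\underline{\TE}:=\liminf_{\|\grid\|\to0}\ \sup_{\text{standard}}\TE,
\]
where the suprema are over explorers. Clearly
$\underline{\TE}\le\overline{\TE}$.

\begin{assumption}\label{as:moments}
$V$ is not almost surely constant, and $\Eb[V^2]<\infty$ for $\beta\in\{0,1\}$.
\end{assumption}

\begin{theorem}\label{thm:ceiling}
Under Assumption~\ref{as:moments},
\[
\overline{\TE}\le\frac{1+\Lambda}{2\Lambda^2}
\Big(\sqrt{3+\log(1+\Lambda)}+\sqrt2\Big)^2 .
\]
\end{theorem}

The right-hand side is $(1+o(1))\,\TE^\infty\log\Lambda$ as $\Lambda\to\infty$.
The barrier therefore limits NRST whatever the explorers may be. The energy need
not have a density. The proof uses instead that $m(\beta)$ moves too quickly to
stay close to any one energy for long.

To describe what can be achieved, let $Y$ be a centered integrable random variable
without atoms. For $u\in(0,1]$ there is an interval, unique up to null sets, that
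contains $Y$ with probability $u$ and on which $Y$ has mean zero. We call the
corresponding event the \emph{band} $I(u)$, and set
$G_Y(u):=\frac12\E[|Y|;I(u)]$ and $G_Y(0):=0$. Let $G_\beta$ be this function for
$Y=V-m(\beta)$ under $\pib$, and put
\[
G(u):=\int_0^1G_\beta(u)\dd\beta,\qquad
P_\star:=\int_0^1\frac{\mathrm{d}u}{1+G'(u)}.
\]
The function $G$ is convex with $G(1)=\Lambda$. Its derivative $G'(u)$ plays the
role of the barrier for a tour that stays on the boundary of the band of mass $u$.

\begin{theorem}\label{thm:never}
Under Assumption~\ref{as:moments}, if the law of $V$ has no atoms, then
\[
\underline{\TE}\ \ge\ \frac{P_\star}{2-P_\star}\ >\ \TE^\infty .
\]
\end{theorem}

The proof uses switching kernels whose labels are the shells between successive
bands. These kernels forget on which side of the mean the energy lies and remember
how extreme it is.

\subsection{The size of the gain}\label{sec:gain}

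The upper and lower bounds meet when the barrier is large and the energy is
regular near its mean. If $V$ has density $f_0$ under $\pi_0$, then it has density
$f_\beta(y):=f_0(y)e^{-\beta y}/\mathcal{Z}(\beta)$ under $\pib$. Let
$\tilde f_\beta$ be the corresponding density of
\[
S_\beta:=\frac{V-m(\beta)}{\lambda(\beta)}.
\]

\begin{assumption}\label{as:regular}
We are given a sequence of models satisfying Assumption~\ref{as:moments}, with
$\Lambda\to\infty$. In each, $f_0$ exists and is continuous at every point of
$[m(1),m(0)]$. For some $c>0$, eventually $c\le\tilde f_\beta(0)\le1/c$ for all
$\beta$. Moreover, with the upper limit taken along the sequence,
\[
\lim_{s_0\downarrow0}\ \limsup\ \sup_{\beta\in[0,1],\,|s|\le s_0}
|\tilde f_\beta(s)-\tilde f_\beta(0)|=0 .
\]
\end{assumption}

\begin{theorem}\label{thm:sharp}
Under Assumption~\ref{as:regular},
\[
\underline{\TE}\sim\overline{\TE}\sim\frac{\log\Lambda}{2\Lc},\qquad
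\Lc:=\frac14\int_0^1\frac{\mathrm{d}\beta}{f_\beta(m(\beta))}.
\]
\end{theorem}

Since $\TE^\infty\sim1/(2\Lambda)$ and $\Lc$ is of order $\Lambda$, the best
explorers gain the unbounded factor $(\Lambda/\Lc)\log\Lambda$. To first order,
nothing is added by allowing non-reversible explorers or by telling them the
direction of travel. Assumption~\ref{as:regular} covers high-dimensional products
(Section~\ref{sec:grid}) and a diffuse Gaussian prior in fixed dimension
(Section~\ref{sec:scale}).

\section{Optimal tuning}\label{sec:tuning}

\subsection{Selecting the grid}\label{sec:grid}

Fine grids make tours expensive, so a gain in TE need not reduce the cost. We now
minimize the cost itself, in the usual setting of optimal scaling.

\begin{assumption}\label{as:product}
The reference is a product of $d$ identical factors, and
$V(x)=\sum_{k=1}^dV_1(x_k)$. The one-factor model satisfies
Assumption~\ref{as:moments}, and $V_1$ has a bounded density at $\beta=0$ and at
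$\beta=1$.
\end{assumption}

Let $L:=\int_0^1\sigma(\beta)\dd\beta$ be the thermodynamic length of the path,
which is proportional to $\sqrt d$. The \emph{length} of an edge is the integral
of $\sigma$ over it. As $d\to\infty$, Assumption~\ref{as:regular} holds with
$\Lambda\sim L/\sqrt{2\pi}$ and $\Lc\sim\pi\Lambda/2$ (Lemma~\ref{lem:llt}). The
gain on fine grids is therefore $(2/\pi)\log\Lambda$. Write $\varphi$ and $\Phi$
for the standard normal density and distribution function.

\begin{theorem}\label{thm:cost}
Under Assumption~\ref{as:product}, the following hold as $d\to\infty$.
\begin{enumerate}
\item Fix $\delta>0$ and use $N=\lceil L/\delta\rceil$ edges of equal length. The
infimum of the cost over level probabilities and admissible explorers is
asymptotic to
\[
\frac{L^2}{\delta\,\varphi(\delta/2)\,\log L}.
\]
It is attained asymptotically by uniform levels and standard explorers, with mean
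acceptance probability tending to $2\Phi(-\delta/2)$ on every edge.
\item Over all grids, level probabilities and admissible explorers,
\[
\inf\Cost\sim\sqrt{\frac{\pi e}{2}}\ \frac{L^2}{\log L}.
\]
This is attained at $\delta=2$, with acceptance rate $2\Phi(-1)\approx0.317$.
\end{enumerate}
\end{theorem}

Under perfect exploration, \eqref{eq:ele} gives
$\Cost\sim4L^2\rho/(\delta^2(1-\rho))$ with $1-\rho=2\Phi(-\delta/2)$. By
\citet[Thm.~5]{roberts2025}, the minimum is approximately $2.12\,L^2$, at
acceptance rate $0.387$. As $\sqrt{\pi e/2}\approx2.07$, optimal exploration
divides this cost by approximately $1.02\log L$. Theorem~\ref{thm:cost} also shows
that no explorer improves the exponent of the dimension: the cost of NRST is
always at least of order $d/\log d$.

\subsection{Comparison with reversible tempering}\label{sec:rev}

Reversible ST proposes $i+1$ or $i-1$ by tossing a fair coin at every step. A new
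tour starts at each visit to level $0$, so $\E[\tau]=1/p_0$, and $v$ counts the
visits to level $N$.

\begin{proposition}\label{prop:rev}
Reversible ST has $\Cost\ge4N^2$ for every model, every grid, all level
probabilities and all $\pi_i$-invariant exploration kernels $K_i$.
\end{proposition}

For fixed $\delta$ this bound is of order $L^2$. Thus, at any fixed acceptance
rate and with the best explorers for each sampler, the advantage of NRST over
reversible ST grows without bound. The $42\%$ of \citet{roberts2025} is specific
to perfect exploration.

\section{Related work}\label{sec:related}

Lifting originates with \citet{chen1999} and \citet{diaconis2000}. It was applied
to ST by \citet{sakai2016} and \citet{faizi2020}, and recently combined with
adaptive free-energy estimation by \citet{nishikawa2026}. The algorithm,
performance measures and barrier studied here are those of \citet{biron2023}.

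The closest quantitative results all assume perfect exploration. They include the
round trip rates of \citet{syed2022} and the ergodicity bounds of
\citet{surjanovic2024} for parallel tempering, the $0.234$ rule of
\citet{atchade2011} and \citet{roberts2014}, and its non-reversible counterpart in
\citet{roberts2025}. \citet{andrieu2021} extend Peskun ordering to a class of
non-reversible samplers. We know of no earlier work that optimizes NRST over its
exploration kernels.

Several ingredients are borrowed. The proof of Theorem~\ref{thm:main} resembles
the cutset bound of \citet{nashwilliams1959}; see \citet{gaudilliere2014} for
variational principles for capacities without reversibility. Bands come from the
decomposition of a centered law into centered two-point laws
\citep{skorokhod1965,pinelis2009}. The integral of $\max_\beta\pib$ in
Lemma~\ref{lem:anti} is the normalizer of \citet{shtarkov1987}. Over-relaxation
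\citep{adler1981,neal1998} is the classical example of an update that outperforms
an independent draw. A similar logarithm occurs for a rarefied gas between two
plates, where it is due to particles moving almost parallel to the walls
\citep{borgers1992}.

\section{Examples}\label{sec:examples}

\subsection{A Gaussian shift and over-relaxation}

Let $\pib=\mathcal{N}(\beta L,1)$, so that $V(x)=-Lx$ and $\Lambda=L/\sqrt{2\pi}$.
The bands are symmetric, and
\[
P_\star=\E\left[\frac1{1+L|Z|/2}\right],\qquad Z\sim\mathcal{N}(0,1).
\]
For $L=25$, where $\Lambda\approx10$, the lower bound in Theorem~\ref{thm:never}
is about $0.093$, while $\TE^\infty\approx0.048$.

Here a familiar kernel attains the optimal cost. Take uniform levels,
$\beta_i=i/N$ and $L=N\delta$ with $N$ odd. Draw independently at the two ends,
and use the over-relaxation $x\mapsto x'=2i\delta-x$ at the other levels. Since
$w_j(x)=\delta(x-(j-\frac12)\delta)$, we have $w_{i+1}(x')=-w_i(x)$ and
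$w_i(x')=-w_{i+1}(x)$. Let $W:=w_1(x_0)\sim\mathcal{N}(-\delta^2/2,\delta^2)$.
Until an end is reached, every attempt on edge $j$ has $w_j=(-1)^{j-1}W$. Apply
Lemma~\ref{lem:walk} given $W$, with $a_i$ alternating between $1$ and $e^W$ and
with $s_j=\min\{1,e^W\}$. A tour reaches the target with probability
\[
P=\E\left[\Big(\max\{1,e^{-W}\}+\tfrac{N-1}2|1-e^{-W}|\Big)^{-1}\right]
\sim\frac{4\varphi(\delta/2)}{\delta}\,\frac{\log N}{N}
\]
as $N\to\infty$, because $W$ has density $\varphi(\delta/2)/\delta$ at zero. As in
Proposition~\ref{prop:switch}, $\TE=P/(2-P)$. The cost therefore matches the value
in Theorem~\ref{thm:cost}.

\subsection{A diffuse Gaussian prior}\label{sec:scale}

Let $\pi_0=\mathcal{N}(0,\sigma_0^2I_d)$ and $V(x)=|x|^2/2$, with $d$ fixed and
$\sigma_0\to\infty$. Under $\pib$ the energy is Gamma with shape $a=d/2$ and rate
$\beta+\sigma_0^{-2}$. The law of $S_\beta$ depends only on $a$, so
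Assumption~\ref{as:regular} holds. With $c_a:=a^ae^{-a}/\Gamma(a)$, we have
$\Lambda=c_a\log(1+\sigma_0^2)$ and $\tilde f_\beta(0)=c_a^2/a$. The best gain on
fine grids is thus $(4c_a^2/a)\log\Lambda$. The coefficient equals $4/e^2$ when
$d=2$ and tends to $2/\pi$ as $d$ grows.

\subsection{A resonant lattice model}

On a coarse grid, atoms in the energy can remove the barrier altogether. Let
$\X=\mathbb{Z}$, $\pi_0(x)\propto e^{-(x-1/2)^2/2}$ and $V(x)=-Nx$, with uniform
levels $\beta_i=i/N$. Then $\pi_i$ is the translate of $\pi_0$ by $i$, and
$\Lambda$ is proportional to $N$. Moreover,
$\pi_{j-1}(j)=\pi_j(j)=q\approx0.352$. Let $\ell_j(x)$ be $1$ if $x=j$ and $2$
otherwise. Conditions \eqref{eq:balance} and \eqref{eq:symm} hold and
$R_1=D_1=0$, so $\TE\ge q/(2-q)>1/5$ for every $N$. The cost is linear in
$\Lambda$. Hence Theorem~\ref{thm:ceiling} does not extend to all grids, and
refining a grid can lower the best TE by an arbitrarily large factor.

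\section{Discussion}

We have found how much exploration can contribute to NRST. Perfect exploration is
not the best case, but on fine grids and for regular product targets it is within
a logarithm of the best. For such targets, a polynomial improvement over
$\Lambda^2$ requires a change in the path or in the tempering step. The argument
uses fresh randomness in each accept--reject decision, so it does not cover
persistent acceptance variables such as those of \citet{neal2020}.

Switching kernels are an idealization, as perfect exploration is. They depend on
the grid and require draws conditioned on energy shells, and our cost charges one
unit for any exploration step. Our asymptotic results also say little about the
optimal acceptance rate when $\log L$ is moderate. How much of the gain can be
obtained by generic kernels remains to be studied.

Two theoretical questions are left open. The best leading constant in
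Theorem~\ref{thm:ceiling}, relative to $\TE^\infty\log\Lambda$, lies between
$2/\pi$ and $1$. We also do not know whether parallel tempering admits a similar
gain, since there each rejection depends on the energies of two replicas.

\appendix

\section{Proofs}\label{app:proofs}

We first collect some facts about the path. Let
$b_j:=\int\sqrt{\pi_{j-1}\pi_j}\le1$. The geometric mean of $\pi_{j-1}$ and
$\pi_j$ is $b_j\pi^{(\bar\beta_j)}$, so
\begin{equation}\label{eq:mid}
t_j=\frac{\sqrt{p_{j-1}p_j}}{p_0}\,b_j\,e^{-|w_j|/2}\,\pi^{(\bar\beta_j)},\qquad
\frac{e^{-|w_j|/2}}{r_j}=\frac1{2\sinh(|w_j|/2)}\le\frac1{|w_j|}.
\end{equation}
For each $x$, the map $\beta\mapsto\log\pib(x)$ is concave. Also
$e^{-\beta V}\le1+e^{-V}$, and $\mathcal{Z}$ is continuous and positive. Hence,
for a constant $c_0$ depending on the model,
\begin{equation}\label{eq:envelope}
\min\{\pi_0,\pi^{(1)}\}\le\pib\le c_0(\pi_0+\pi^{(1)}).
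\end{equation}
Under Assumption~\ref{as:moments}, dominated convergence shows that $\sigma$ and
$\lambda$ are continuous and positive on $[0,1]$, that $m'=-\sigma^2$, and that
both $\pib$ and $\partial_\beta\pib=-(V-m(\beta))\pib$ are continuous in $\beta$
as elements of $L^1$.

\subsection{Proofs for Section~\ref{sec:switch}}

The following computation for a persistent random walk is standard.

\begin{lemma}\label{lem:walk}
Let $0<s_j\le\min\{a_{j-1},a_j\}$ for $1\le j\le N$. Consider the chain on pairs
$(i,\eps)$ that crosses edge $j$ with probability $s_j/a_{j-1}$ from below and
$s_j/a_j$ from above, and otherwise reverses. Let $h(i,\eps)$ be its probability
of hitting $(N,+)$ before $(0,-)$. Then
\[
\frac1{a_0h(0,+)}=\sum_{j=1}^N\frac1{s_j}-\sum_{i=1}^{N-1}\frac1{a_i}.
\]
\end{lemma}
\begin{proof}
Put $\Delta_j:=h(j,+)-h(j-1,-)$ and $d_i:=h(i,+)-h(i,-)$. Conditioning on the
first step gives $a_{j-1}d_{j-1}=s_j\Delta_j=a_jd_j$. All these quantities
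therefore equal $a_0h(0,+)$. Substitute them into the identity
$\sum_{j=1}^N\Delta_j-\sum_{i=1}^{N-1}d_i=h(N,+)-h(0,-)=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:switch}}]
Each visit to $(N,+)$ is followed by an independent draw from $\pi_N$. Hence $v$
is geometric given $v\ge1$. Since $\E[v]=1$ and $\Pr(v\ge1)=P$, its parameter is
$P$. Thus $\E[v^2]=(2-P)/P$, which gives the formula for TE.

Suppose that edge $j$ is attempted with $\ell_j(x)=k$. The tempering step leads to
$(j,+)$ or $(j-1,-)$. If the new level is interior, the switching kernel produces
$x'$ with $\ell_{j+1}(x')=k$ in the first case and $\ell_{j-1}(x')=k$ in the
second. So the label of the attempted edge is constant until the first time $T$ at
which $(N,+)$ or $(0,-)$ is reached. Note that $\E[T]\le\E[\tau]<\infty$.

Let $h$ be as in Lemma~\ref{lem:walk}, with $a_i=1$ and $s_j=1-\rho_{j,k}$. Then
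$h(0,+)=1/(1+R_k)$, and
\[
P_k-\frac{q_k}{1+R_k}
=\E\Big[\ind\{\ell_1(x_0)=k\}\sum_{n<T}\big(h(i_{n+1},\eps_{n+1})-h(i_n,\eps_n)\big)\Big].
\]
The term $n=0$ has mean zero. For $1\le n<T$, condition on everything that
precedes the exploration draw of $x_n$. This determines $(i_n,\eps_n)=(i,\eps)$
and a cell $C$, and $x_n$ has law $\pi_i(\cdot\mid C)$. The function $h$ takes
values in $[0,1]$ and is harmonic when the rejection probability is $\rho_{j,k}$.
So the conditional mean of the increment is at most
$|\pi_i(1-\alpha_{i,i+\eps}-\rho_{j,k}\mid C)|$ in absolute value. By
\eqref{eq:kac}, the expected number of visits to $C\times\{(i,\eps)\}$ is at most
$\pi_i(C)$. Summing gives the bound $D_k$.

Finally, the kernels $(1-\zeta)K_i+\zeta\pi_i$ are standard for $\zeta\in(0,1)$.
Coupling the two tours until the first refreshment shows that $P$ changes by at
most $\zeta\E[\tau]$. The formula $\TE=P/(2-P)$ still applies, and we let
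$\zeta\downarrow0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:bound}}

\begin{lemma}\label{lem:dissipation}
Fix admissible explorers and $\gamma\in(0,1]$, and let $J:=\E[1-(1-\gamma)^v]$.
There are functions $\Delta_j:\X\to[-1,1]$ such that
\[
t_j(\Delta_j)=J\quad(1\le j\le N),\qquad
\sum_{j=1}^Nt_j(r_j\Delta_j^2)\le\gamma^2\E[v^2].
\]
\end{lemma}
\begin{proof}
Let $g_i^\eps(x):=\E_{(x,i,\eps)}[1-(1-\gamma)^v]$, where $v$ counts the visits to
$(N,+)$ from time zero until $(0,-)$ is hit. Put
$\hat g_i^\eps:=K_{i,\eps}g_i^\eps$. Invariance and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\mu_i(\hat g_i^\eps)=\mu_i(g_i^\eps),\qquad
\mu_i\big((\hat g_i^\eps)^2\big)\le\mu_i\big((g_i^\eps)^2\big).
\end{equation}
Define $\Delta_j:=\hat g_j^+-\hat g_{j-1}^-$. Conditioning on the first step,
\begin{equation}\label{eq:firststep}
g_{j-1}^+=\hat g_{j-1}^-+\alpha_{j-1,j}\Delta_j,\qquad
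g_j^-=\hat g_j^+-\alpha_{j,j-1}\Delta_j .
\end{equation}
At the ends, $g_0^-=\hat g_0^-=0$ and $g_N^+=\gamma+(1-\gamma)\hat g_N^-$.

Integrate \eqref{eq:firststep}, using \eqref{eq:jensen} and
$\mu_{j-1}\alpha_{j-1,j}=\mu_j\alpha_{j,j-1}=t_j$. This gives
\[
\mu_{j-1}(g_{j-1}^+-g_{j-1}^-)=t_j(\Delta_j)=\mu_j(g_j^+-g_j^-).
\]
The common value is $\mu_0(g_0^+)=J$, which proves the first claim.

Next, square \eqref{eq:firststep} using
$(\alpha y+(1-\alpha)z)^2=\alpha y^2+(1-\alpha)z^2-\alpha(1-\alpha)(y-z)^2$. Since
$2-\alpha_{j-1,j}-\alpha_{j,j-1}=r_j$, we obtain
\[
t_j(r_j\Delta_j^2)=\mu_j\big((\hat g_j^+)^2\big)+\mu_{j-1}\big((\hat g_{j-1}^-)^2\big)
-\mu_{j-1}\big((g_{j-1}^+)^2\big)-\mu_j\big((g_j^-)^2\big).
\]
Sum over $j$ and apply \eqref{eq:jensen}. The contribution of every level below
$N$ is non-positive, so
\[
\sum_jt_j(r_j\Delta_j^2)\le\mu_N\big((g_N^+)^2-(\hat g_N^-)^2\big)
\le\gamma\,\mu_N(g_N^++\hat g_N^-).
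\]
Let $F(x):=\E_{(x,N,+)}[v]$. From $1-(1-\gamma)^v\le\gamma v$ we get
$g_N^+\le\gamma F$ and $\hat g_N^-\le\gamma(F-1)$. At the successive visits of a
tour to $(N,+)$, the numbers of remaining visits are $v,v-1,\dots,1$. By
\eqref{eq:kac} and the Markov property,
$\mu_N(2F-1)=\E\sum_{k=1}^v(2k-1)=\E[v^2]$. This proves the second claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We may assume that $\TE>2H_2$ and $H_1<\infty$. For $\zeta\in(0,\frac12]$, apply
Lemma~\ref{lem:dissipation} with $\gamma=2\zeta\E[v]/\E[v^2]$. This is at most one
because $v$ is an integer. Then
\[
\gamma^2\E[v^2]=4\zeta^2\,\TE,\qquad
J\ge\gamma\E[v]-\tfrac12\gamma^2\E[v^2]=2\zeta(1-\zeta)\,\TE .
\]
Split $J=\sum_j\omega_jt_j(\Delta_j)$ according to the sets $B_j$. Use
$|\Delta_j|\le1$ on $B_j$ and the Cauchy--Schwarz inequality elsewhere. The result
is $J\le H_2+2\zeta\sqrt{H_1\TE}$, and so
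\[
\TE\le\zeta\,\TE+\frac{H_2}{2\zeta}+\sqrt{H_1\TE}.
\]
Take $\zeta=\sqrt{H_2/(2\,\TE)}$, or let $\zeta\downarrow0$ if $H_2=0$, and divide
by $\sqrt{\TE}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:fine}}

Assumption~\ref{as:moments} is in force throughout this subsection.

\begin{lemma}\label{lem:fine}
For every $\eta>0$ and every continuous positive probability density $\psi$ on
$[0,1]$,
\[
\sqrt{\overline{\TE}}\le
\left(\int_0^1\frac{\psi^2}{\lambda}\,
\Eb\Big[\frac{\ind\{|S_\beta|\ge\eta\}}{|S_\beta|}\Big]\dd\beta\right)^{1/2}
+\left(2\int_0^1\psi\,\pib(|S_\beta|\le\eta)\dd\beta\right)^{1/2}.
\]
\end{lemma}
\begin{proof}
With uniform levels, $w_j=-\Delta\beta_j(V-\bar m_j)$, where $\bar m_j$ is the
average of $m$ over edge $j$. Put $S_j:=(V-\bar m_j)/\lambda(\bar\beta_j)$. In
Theorem~\ref{thm:main}, let $B_j:=\{|S_j|\le\eta\}$ and let $\omega_j$ be the
integral of $\psi$ over edge $j$. By \eqref{eq:mid},
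\[
H_1\le\sum_j\frac{(\omega_j/\Delta\beta_j)^2}{\lambda(\bar\beta_j)}\,
\E^{(\bar\beta_j)}\Big[\frac{\ind\{|S_j|\ge\eta\}}{|S_j|}\Big]\Delta\beta_j,\qquad
H_2\le\sum_j\omega_j\,\pi^{(\bar\beta_j)}(|S_j|\le\eta).
\]
Both sums are integrals over $\beta$ of uniformly bounded step functions. Let edge
$j$ contain a fixed $\beta$, and let $\|\grid\|\to0$. Then $S_j\to S_\beta$
pointwise and $\pi^{(\bar\beta_j)}\to\pib$ in $L^1$. The two functions of $S_j$
are bounded and upper semicontinuous, so the reverse Fatou lemma gives the claim.
\end{proof}

\begin{lemma}\label{lem:anti}
For $0<y<1$,
\[
\int_0^1\lambda(\beta)\,\pib(|S_\beta|\le y)\dd\beta\le\frac{1+\Lambda}2\log\frac1{1-y}.
\]
\end{lemma}
\begin{proof}
We have $\partial_\beta[(V-m)\pib]=(\sigma^2-(V-m)^2)\pib$, whose $L^1$ norm is at
most $2\sigma^2$. Hence $\lambda$ is Lipschitz, with $|\lambda'|\le\sigma^2$
almost everywhere. Also $\sigma\ge2\lambda$. Fix $x$ and regard $S=S_\beta(x)$ as
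a Lipschitz function of $\beta$. Almost everywhere on $\{|S|<1\}$,
\[
S'=\frac{\sigma^2-S\lambda'}{\lambda}\ge4\lambda(1-|S|)>0 .
\]
In particular $\{|S|=y\}$ is a null set. Let
$\Theta(s):=\int_0^s\ind\{|z|\le y\}(1-|z|)^{-1}\dd z$. Then
$(\Theta\circ S)'\ge4\lambda\ind\{|S|\le y\}$ almost everywhere, while
$|\Theta|\le-\log(1-y)$. Therefore
\begin{equation}\label{eq:time}
\int_0^1\lambda(\beta)\ind\{|S_\beta(x)|\le y\}\dd\beta\le\frac12\log\frac1{1-y}.
\end{equation}
On the other hand,
$\max_\beta\pib(x)\le\pi_0(x)+\int_0^1(\partial_\beta\pib(x))_+\dd\beta$, and the
right-hand side integrates to $1+\Lambda$. Multiply \eqref{eq:time} by
$\max_\beta\pib(x)$ and integrate over $x$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ceiling}}]
Apply Lemma~\ref{lem:fine} with $\psi=\lambda/\Lambda$ and $\eta=1/(1+\Lambda)$.
Set $Q(y):=\int_0^1\psi\,\pib(|S_\beta|\le y)\dd\beta$ and
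$\kappa:=(1+\Lambda)/(2\Lambda)\ge\frac12$. By Lemma~\ref{lem:anti},
$Q(y)\le\kappa\sum_{k\ge1}y^k/k$ for $y<1$, and $Q\le1$ everywhere. The first
integral in Lemma~\ref{lem:fine} is
\[
\frac1\Lambda\int_{[\eta,\infty)}\frac{\mathrm{d}Q(s)}{s}
\le\frac1\Lambda\int_\eta^\infty\frac{Q(y)}{y^2}\dd y
\le\frac{\kappa\log(1/\eta)+\kappa+1}{\Lambda}
\le\frac\kappa\Lambda\big(3+\log(1+\Lambda)\big),
\]
where we used $\sum_{k\ge2}1/(k(k-1))=1$. The second integral is
$Q(\eta)\le\kappa\log(1+1/\Lambda)\le\kappa/\Lambda$.
\end{proof}

\begin{lemma}\label{lem:bands}
Let $Y$ be centered and integrable, with continuous distribution function $F$. Put
$U:=F(Y)$ and $\Psi(y):=\E[Y;U\le y]$.
\begin{enumerate}
\item For $u\in(0,1]$, the band is $I(u)=\{a(u)\le U\le a(u)+u\}$, where $a(u)$ is
the unique solution of $\Psi(a)=\Psi(a+u)$. Both endpoints move strictly outward
as $u$ grows. The function $G_Y$ is continuous, increasing and strictly convex,
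with $G_Y(1)=\frac12\E|Y|$. For fixed $u$, both $a(u)$ and $G_Y(u)$ depend
continuously on $\Psi$ in the uniform norm.
\item Suppose that $Y$ has a density between $(1-\zeta)\theta$ and
$(1+\zeta)\theta$ on $[-y_0,y_0]$, with $\zeta\le\frac12$. For
$u\le\theta y_0/4$, we have $I(u)\subset\{|Y|\le y_0\}$ and, with absolute implied
constants,
\[
|Y|\le(1+O(\zeta))\frac{u}{2\theta}\ \text{ on }I(u),\qquad
G_Y(u)=(1+O(\zeta))\frac{u^2}{8\theta}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
1. The function $\Psi$ is the integral of the quantile function of $Y$, which is
strictly increasing. So $\Psi$ is continuous and strictly convex, with
$\Psi(0)=\Psi(1)=0$. The intervals of ranks on which $Y$ has mean zero are its
sublevel sets, and $G_Y(u)=\Psi(a(u))-\min\Psi$. The length of
$\{\Psi\le\min\Psi+z\}$ is continuous, strictly increasing and strictly concave in
$z\in[0,-\min\Psi]$, and $G_Y$ is its inverse. Continuity in $\Psi$ follows from
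the uniqueness of $a(u)$ by passing to subsequences.

2. The band corresponds to an interval $[-y_-,y_+]$ around zero. Its mass is less
than $(1-\zeta)\theta y_0$, so $y_\pm<y_0$. The zero mean gives
$y_+/y_-=1+O(\zeta)$, and the mass gives $\theta(y_++y_-)=(1+O(\zeta))u$. Finally,
$G_Y(u)=\E[Y;0\le Y\le y_+]$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:never}}]
Fix $0=u_0<\dots<u_M=1$ and put $q_k:=u_k-u_{k-1}$. All error terms below refer to
$\|\grid\|\to0$ and are uniform over edges and levels.

\emph{Labels.} Consider $Y_j:=(1-\pi_j/\pi_{j-1})/\Delta\beta_j$ under
$\pi_{j-1}$. It is centered, and it is a strictly increasing function of $V$. Let
$I_j$, $G_j$, $\Psi_j$ and $a_j$ be the associated objects from
Lemma~\ref{lem:bands}. Set $\ell_j:=k$ on $I_j(u_k)\setminus I_j(u_{k-1})$, where
$I_j(0):=\emptyset$. Since $Y_j$ has mean zero on each band, \eqref{eq:balance}
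holds. Moreover,
\begin{equation}\label{eq:rhojk}
\rho_{j,k}=\Delta\beta_j\,\frac{G_j(u_k)-G_j(u_{k-1})}{q_k}.
\end{equation}

Let $U_\beta(x):=\pib(V\le V(x))$, and let $\Psi_\beta$ and $a_\beta$ correspond
to $V-m(\beta)$ under $\pib$. We have
$|U_\beta-U_{\beta'}|\le\|\pib-\pi^{(\beta')}\|_{L^1}$ and
\[
\Psi_j(y)=\frac1{\Delta\beta_j}\int_{\beta_{j-1}}^{\beta_j}
\Eb\big[V-m(\beta);\,U_{\beta_{j-1}}\le y\big]\dd\beta .
\]
By the $L^1$-continuity of $\pib$ and $\partial_\beta\pib$, the map
$\beta\mapsto\Psi_\beta$ is continuous in the uniform norm, and
$\|\Psi_j-\Psi_{\beta_{j-1}}\|_\infty=o(1)$. Lemma~\ref{lem:bands} shows that
$a_\beta(u_k)$ and $G_\beta(u_k)$ are continuous in $\beta$ for $k\ge1$. By
compactness of $[0,1]$, it also gives
\[
a_j(u_k)=a_{\beta_{j-1}}(u_k)+o(1),\qquad G_j(u_k)=G_{\beta_{j-1}}(u_k)+o(1).
\]
Together with \eqref{eq:rhojk}, this yields $R_k\to(G(u_k)-G(u_{k-1}))/q_k$.

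\emph{Symmetry.} The cut points $a_\beta(u_k)$ and $a_\beta(u_k)+u_k$, for
$1\le k<M$, are distinct and continuous in $\beta$, hence uniformly separated. On
$E_i:=\{\ell_i\ne\ell_{i+1}\}$, the rank $U_{\beta_i}$ lies within $o(1)$ of a cut
point for $\beta_i$. It follows that $\pi_i(E_i)=o(1)$, and that
$|\ell_i-\ell_{i+1}|\le1$ on all sufficiently fine grids. The two labels have the
same law under $\pi_i$, so
\[
\pi_i(\ell_i\le k<\ell_{i+1})=\pi_i(\ell_{i+1}\le k<\ell_i).
\]
These are the masses of the cells $(k,k+1)$ and $(k+1,k)$, which proves
\eqref{eq:symm}.

\emph{The error $D_k$.} For each $(i,\eps)$, the integrals in the definition of
$D_k$ sum to zero, and all cells other than $(k,k)$ lie in $E_i$. Their absolute
values therefore sum to at most
\[
2\int_{E_i}|\pi_j-\pi_{j-1}|+2\rho_{j,k}\,\pi_i(E_i).
\]
The second term is $o(\Delta\beta_j)$. By \eqref{eq:envelope}, the function
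$|\pi_j-\pi_{j-1}|/\Delta\beta_j$ is bounded by a constant times the integrable
function $(1+|V|)(\pi_0+\pi^{(1)})$. Also by \eqref{eq:envelope}, $E_i$ has mass
$o(1)$ under the positive density $\min\{\pi_0,\pi^{(1)}\}$. Absolute continuity
shows that the first term is $o(\Delta\beta_j)$ as well. Hence $D_k\to0$.

\emph{Conclusion.} By Proposition~\ref{prop:switch},
$\underline{\TE}\ge P/(2-P)$ with
\[
P=\sum_{k=1}^M\frac{q_k}{1+(G(u_k)-G(u_{k-1}))/q_k}.
\]
Take $u_k=k/M$ and let $M\to\infty$. The difference quotients of the convex
function $G$ converge to $G'$ almost everywhere, so $P\to P_\star$ by dominated
convergence. Finally, $\int_0^1G'=\Lambda$, and $G'$ is not constant because $G$
is strictly convex. Jensen's inequality gives $P_\star>1/(1+\Lambda)$, which is
equivalent to $P_\star/(2-P_\star)>\TE^\infty$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:gain}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
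Since $\tilde f_\beta(0)=\lambda(\beta)f_\beta(m(\beta))$, the ratio $\Lc/\Lambda$
is bounded away from zero and infinity. Fix a small $\zeta>0$. Choose
$s_0\in(0,1)$ such that, eventually and for all $\beta$,
$|\tilde f_\beta(s)/\tilde f_\beta(0)-1|\le\zeta$ for $|s|\le s_0$.

For the upper bound, apply Lemma~\ref{lem:fine} with $\eta=1/\Lambda$ and
$\psi=\lambda/(4\Lc\tilde f_\beta(0))$. This is a continuous positive probability
density. We have
\[
\Eb\Big[\frac{\ind\{|S_\beta|\ge\eta\}}{|S_\beta|}\Big]
\le2(1+\zeta)\tilde f_\beta(0)\log\Lambda+\frac1{s_0}.
\]
The first integral in Lemma~\ref{lem:fine} is thus at most
$(1+\zeta+o(1))\log\Lambda/(2\Lc)$, and the second is $O(1/\Lambda)$.

For the lower bound, apply part 2 of Lemma~\ref{lem:bands} to $V-m(\beta)$, with
$\theta=f_\beta(m(\beta))$ and $y_0=s_0\lambda(\beta)$. Integrating over $\beta$
gives $G(u)=(1+O(\zeta))\Lc u^2/2$ for $u\le cs_0/4$. By convexity, for
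$u\le cs_0/8$,
\[
G'(u)\le\frac{G(u+u\sqrt\zeta)-G(u)}{u\sqrt\zeta}\le(1+O(\sqrt\zeta))\,\Lc u .
\]
Integrating $1/(1+G')$ over this range gives
$P_\star\ge(1-O(\sqrt\zeta)-o(1))\log\Lambda/\Lc$. By Theorem~\ref{thm:never},
$\underline{\TE}\ge P_\star/2$. Let $\zeta\downarrow0$ in both bounds.
\end{proof}

\subsection{Proofs for Section~\ref{sec:tuning}}

\begin{lemma}\label{lem:llt}
Under Assumption~\ref{as:product}, the density of $(V-m(\beta))/\sigma(\beta)$
under $\pib$ converges to $\varphi$ as $d\to\infty$, uniformly in its argument and
in $\beta$. Consequently Assumption~\ref{as:regular} holds,
$\Lambda\sim L/\sqrt{2\pi}$ and $\Lc\sim\pi\Lambda/2$.
\end{lemma}
\begin{proof}
Let $\chi_\beta$ be the characteristic function of the standardized $V_1$. The
Fourier proof of the local limit theorem \citep[\S XV.5]{feller1971} needs three
estimates, and each is uniform in $\beta$. First,
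$\chi_\beta(z)=1-z^2/2+o(z^2)$, because $V_1^2$ is uniformly integrable by
\eqref{eq:envelope}. Second, $\sup_\beta\sup_{|z|\ge z_0}|\chi_\beta(z)|<1$ for
each $z_0>0$, because the densities of $V_1$ form a compact subset of $L^1$.
Third, $\sup_\beta\int|\chi_\beta|^2<\infty$ by Plancherel's identity, because
these densities are uniformly bounded by \eqref{eq:envelope}. It follows that
$\sup_\beta\int|\chi_\beta(z/\sqrt d)^d-e^{-z^2/2}|\dd z\to0$. Fourier inversion
gives the first claim, and shows that the densities are continuous for $d\ge2$.

The standardized variables have unit variance, so their absolute first moments
also converge uniformly. Thus $\lambda/\sigma\to1/\sqrt{2\pi}$, and
$\tilde f_\beta$ converges uniformly to the $\mathcal{N}(0,2\pi)$ density. Its
value at zero is $1/(2\pi)$, and the remaining claims follow.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cost}}]
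\emph{Lower bound on the cost.} Take any grid, level probabilities and admissible
explorers. Let $\delta_j$ be the length of edge $j$, and put
$\tilde\delta_j:=\Delta\beta_j\sigma(\bar\beta_j)$. Since
$(\log\mathcal{Z})''=\sigma^2$,
\[
\log b_j=-\frac12\int_{\beta_{j-1}}^{\beta_j}
\min\{\beta-\beta_{j-1},\beta_j-\beta\}\,\sigma(\beta)^2\dd\beta .
\]
The function $\sigma/\sqrt d$ is continuous, positive and independent of $d$.
Hence there is a constant $c>0$ such that $\tilde\delta_j\ge c\delta_j$ and
$b_j\le e^{-c\delta_j^2}$ for every edge. For edges of bounded length,
$\Delta\beta_j=O(d^{-1/2})$, so $\tilde\delta_j/\delta_j\to1$ and
$b_je^{\delta_j^2/8}\to1$ uniformly.

The variable $w_j$ equals $-\Delta\beta_jV$ plus a constant. By
Lemma~\ref{lem:llt}, the supremum $M_j$ of its density under $\pi^{(\bar\beta_j)}$
is $(\varphi(0)+o(1))/\tilde\delta_j$. Therefore $\xi_j:=\delta_j^2b_jM_j$
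satisfies
\begin{equation}\label{eq:xi}
\xi_j=O\big(\delta_je^{-c\delta_j^2}\big),\qquad
\xi_j=\delta_j\varphi(\delta_j/2)+o(1),
\end{equation}
uniformly over all edges of all grids. The second estimate extends to long edges
because both $\xi_j$ and $\delta_j\varphi(\delta_j/2)$ are small there.

Apply Theorem~\ref{thm:main} with $\omega_j=\delta_j/L\le1$ and
$B_j=\{|w_j|\le\omega_j\}$. Note that
\[
\int_{|w|>\omega_j}\frac{\mathrm{d}w}{2\sinh(|w|/2)}
=2\log\coth(\omega_j/4)\le2\log(5/\omega_j).
\]
By \eqref{eq:mid},
\[
p_0H_1\le\frac2{L^2}\sum_j\sqrt{p_{j-1}p_j}\ \xi_j\log\frac{5L}{\delta_j},\qquad
p_0H_2\le\frac2{L^2}\sum_j\sqrt{p_{j-1}p_j}\ \xi_j .
\]
Now $\sum_j\sqrt{p_{j-1}p_j}\le1$, and both $\xi_j$ and $\xi_j\log(5/\delta_j)$
are bounded above by \eqref{eq:xi}. Hence
\begin{equation}\label{eq:costlower}
\frac1{\Cost}=\frac{p_0\,\TE}2
\le\Big(\max_j\delta_j\varphi(\delta_j/2)+o(1)\Big)\frac{\log L}{L^2},
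\end{equation}
uniformly over grids, level probabilities and explorers.

\emph{Upper bound on the cost.} Take uniform levels and the grid of part 1, so
that $\delta_j=L/N\to\delta$. Put $Z_i:=(V-m(\beta_i))/\sigma(\beta_i)$. From
$w_j=-\Delta\beta_j(V-\bar m_j)$ and $m'=-\sigma^2$ we get, uniformly in $i$,
\begin{equation}\label{eq:ws}
w_{i+1}=-(\delta+o(1))Z_i-\frac{\delta^2}2+o(1),\qquad
w_i=-(\delta+o(1))Z_i+\frac{\delta^2}2+o(1),
\end{equation}
where the error terms are deterministic. By Lemma~\ref{lem:llt}, the density of
$w_j$ under $\pi_{j-1}$ converges uniformly to that of
$\mathcal{N}(-\delta^2/2,\delta^2)$. This gives the limiting acceptance
probability $2\Phi(-\delta/2)$.

Let $Y_j:=1-e^{w_j}$, which is centered under $\pi_{j-1}$, and let
$\theta:=\varphi(\delta/2)/\delta$. Fix a small $\zeta>0$. There is
$y_0\in(0,\zeta)$ such that, for all large $d$, the density of each $Y_j$ lies
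between $(1-\zeta)\theta$ and $(1+\zeta)\theta$ on $[-y_0,y_0]$. By \eqref{eq:ws},
we may also choose $y_0$ so that $\{|Y_i|\le y_0\}$ and $\{|Y_{i+1}|\le y_0\}$ are
disjoint for all $i$ and all large $d$.

Put $u_*:=\theta y_0/4$ and $u_k:=ku_*/N$. Using the bands of $Y_j$, set
$\ell_j:=k$ on $I_j(u_k)\setminus I_j(u_{k-1})$ for $1\le k\le N$, and
$\ell_j:=N+1$ elsewhere. Then \eqref{eq:balance} holds, with $q_k=u_*/N$ for
$k\le N$. By disjointness, for $k\le N$ the set $\{\ell_i=k\}$ is the cell
$(k,N+1)$ of level $i$, and $\{\ell_{i+1}=k\}$ is the cell $(N+1,k)$. So
\eqref{eq:symm} holds, and $D_k=0$ for $k\le N$.

For these labels, $\rho_{j,k}$ is half the conditional mean of $|Y_j|$. By
Lemma~\ref{lem:bands}, it is at most $\zeta$ and at most
$(1+O(\zeta))u_k/(4\theta)$. Thus $R_k\le(1+O(\zeta))ku_*/(4\theta)$, and
Proposition~\ref{prop:switch} gives
\[
P\ge\sum_{k=1}^N\frac{u_*/N}{1+(1+O(\zeta))ku_*/(4\theta)}
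\ge(1-O(\zeta)-o(1))\,\frac{4\theta\log N}{N}.
\]
Consequently
\[
\Cost\le\frac{4(N+1)}P\le(1+O(\zeta)+o(1))\,\frac{L^2}{\delta\,\varphi(\delta/2)\log L},
\]
and standard explorers come arbitrarily close to this value. Letting
$\zeta\downarrow0$ and comparing with \eqref{eq:costlower} proves part 1. The
function $\delta\varphi(\delta/2)$ has its maximum $\sqrt{2/(\pi e)}$ at
$\delta=2$. Part 2 now follows from \eqref{eq:costlower} and part 1.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rev}}]
We adapt Lemma~\ref{lem:dissipation}, and may assume $\E[v^2]<\infty$. The
occupation measure of a tour is $\mu=(\mu_i)_{i=0}^N$, with total mass
$\E[\tau]$. Let $g_i(x):=\E_{(x,i)}[1-(1-\gamma)^v]$, where $v$ counts the visits
to level $N$ before the next return to level $0$. Put $\hat g_0:=0$,
$\hat g_i:=K_ig_i$ for $i\ge1$, and $\Delta_j:=\hat g_j-\hat g_{j-1}$.

Given the coin toss, the mean of $\hat g$ after a tempering step from $(x,i)$ is
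either $\hat g_i+\alpha_{i,i+1}\Delta_{i+1}$ or $\hat g_i-\alpha_{i,i-1}\Delta_i$.
Terms outside the grid are zero. Let $\bar g_i$ be the average of these two values
and $d_i$ half their difference, so that
$2d_i=\alpha_{i,i+1}\Delta_{i+1}+\alpha_{i,i-1}\Delta_i$. Then $g_i=\bar g_i$ for
$i<N$, and $g_N=\gamma+(1-\gamma)\bar g_N$.

Let $J:=\mu_0(g_0)=t_1(\Delta_1)/2$. For $0<i<N$, the identity
$\mu_i(g_i)=\mu_i(\hat g_i)$ gives $t_{i+1}(\Delta_{i+1})=t_i(\Delta_i)$. Hence
$\mu(d)=\sum_jt_j(\Delta_j)=2NJ$.

The tempering step preserves $\mu$, and the conditional variance of $\hat g$ after
this step is at least $d^2$. Using Jensen's inequality for each $K_i$,
\[
\mu(d^2)\le\mu(\hat g^2)-\mu(\bar g^2)\le\mu_N(g_N^2-\bar g_N^2)\le\gamma^2\E[v^2].
\]
The last inequality follows as in Lemma~\ref{lem:dissipation}. By the
Cauchy--Schwarz inequality, $4N^2J^2\le\gamma^2\E[\tau]\,\E[v^2]$. Since
$J/\gamma\to\E[v]$ as $\gamma\downarrow0$, we conclude that $\Cost\ge4N^2$.
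\end{proof}

\end{document}
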